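# A BARNA THEOREM FOR HALLEY'S METHOD AND FUNCTIONS WITH ONLY REAL CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract —** Let $f$ be a real polynomial that has a real zero and whose critical points are all real; its other zeros may be non-real. We prove that Halley's method converges to a zero of $f$ from almost every real starting point. Newton's method does not have this property. More generally, if $f$ has a real zero and $f'$ belongs to the Laguerre–Pólya class, then every real cycle of Halley's method other than a zero is repelling, and almost every real orbit converges to a zero or is unbounded. We also prove almost everywhere convergence for $f(x)=ax+g(x)$, where $a\ne0$, $g$ is a non-constant trigonometric polynomial and $f'$ has only real zeros. In this case, for a random start in $[R,2R]$ and $s>1$, the probability that more than $R^s$ iterations are needed tends to $1/s$ as $R\to\infty$. This covers $\cos x=x$ and an equation for which Halley's method has been reported to diverge.

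**2020 Mathematics Subject Classification:** 65H05, 37E05, 37A40.

**Keywords:** iterative methods, non-linear equations, Halley, global convergence, robustness, Laguerre–Pólya class, Schwarzian derivative.

## 1. Introduction

The Kung–Traub conjecture has recently been proved [5], so the best local order of an iteration without memory is known. Much less is known about what an iteration does when it starts far from a zero. One of the oldest methods for solving $f(x)=0$ is Halley's method (**HM**):

$$x_{n+1}=H(x_n),\qquad H(x)=x-\frac{2f(x)f'(x)}{2f'(x)^2-f(x)f''(x)}. \tag{1.1}$$

Khattri and Agarwal [10, Section 3.2] tested the robustness of their derivative-free family on the functions

$$x^3+3x^2-10\qquad\text{and}\qquad\cos^2x-x/5. \tag{1.2}$$

For several starting points their method converged, while HM and all the other methods tested were recorded as divergent. Both functions have intervals of monotonicity that contain no zero, but all their critical points are real.

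The global theorems known to us do not cover this situation. Barna [2] proved that Newton's method converges almost everywhere on $\mathbf R$ for polynomials whose *zeros* are all real; see [8, 16] for extensions. Davies and Dawson [6] proved monotone convergence of HM for a class of entire functions with only real zeros. More generally, if the Schwarzian derivative of $f$ is negative, HM converges on every interval of monotonicity that contains a zero ([14], [17, Theorem 3]). For polynomials, the fixed points of $H$ other than the zeros are repelling [4], and some symmetric families have been analysed in the complex plane [12]. These results do not, in general, control longer cycles or the chaotic orbits in the intervals without a zero.

Here we show that for HM it is the reality of the *critical points* that matters. Theorem 2.1 gives almost everywhere convergence on $\mathbf R$ for every real polynomial with a real zero and only real critical points. Its proof constructs, from the Schwarzian derivative, a metric that HM does not contract on the intervals without a zero. Theorem 3.1 treats linear plus trigonometric functions with only real critical points and gives the limit law of the number of iterations. In particular, HM converges almost everywhere for both functions (1.2). For the second one, the median number of iterations from a distance $R$ is $R^{2+o(1)}$. All statements concern real starting points and exact arithmetic.

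## 2. Method and convergence analysis

The Laguerre–Pólya class $\mathcal{LP}$ consists of the entire functions

$$Cx^ke^{-\kappa x^2+\vartheta x}\prod_i(1-x/a_i)e^{x/a_i},$$

where $C\neq0$, $\vartheta$ and $a_i$ are real, $\kappa\ge0$ and $\sum a_i^{-2}<\infty$. Its polynomials are the non-zero real polynomials with only real zeros. We regard $H$ as a meromorphic function, with removable singularities filled in. A cycle is *repelling* if its multiplier has modulus greater than one.

**Theorem 2.1.** *Let $f$ be a real entire function with a real zero and with $f'\in\mathcal{LP}$. Then:*

*(i) every real periodic point of $H$ that is not a zero of $f$ is repelling;*

*(ii) for almost every $x_0\in\mathbf R$, the sequence* (1.1) *is defined and either converges to a zero of $f$ or is unbounded;*

*(iii) if $f$ is a polynomial, then* (1.1) *converges to a zero of $f$ for every $x_0\in\mathbf R$ outside a closed set of measure zero.*

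We first fix the notation. Let $p=f'$ and let $c_j$ be its zeros, counted with multiplicity. Put

$$S_1=\frac{p'}p,\qquad S_2=2\kappa+\sum_j\frac1{(x-c_j)^2},\qquad S_k=\sum_j\frac1{(x-c_j)^k}\quad(k=3,4).$$

Then $S_k'=-kS_{k+1}$ for $k=1,2,3$. Let

$$A=-\tfrac12S_1,\qquad q=A^2+A'=\tfrac14(S_1^2+2S_2),$$

so that $-2q$ is the Schwarzian derivative of $f$.

We call the components of $\mathbf R\setminus\{c_j\}$ *laps*. On a lap, both $v=|p|^{-1/2}$ and $u=fv$ solve the equation $u''=qu$, and HM is Newton's method for $u$ [3, 17]. With $m=u'/u=A+p/f$, we have

$$H=x-\frac1m,\qquad m'=q-m^2,\qquad H'(x)=q(x)\,(H(x)-x)^2. \tag{2.1}$$

A zero of $f$ of multiplicity $\mu$ is an attracting fixed point, with multiplier $(\mu-1)/(\mu+1)$. A zero of $p$ of multiplicity $k$ at which $f\ne0$ is a repelling fixed point, with multiplier $1+2/k$.

Suppose that the closure of a lap contains a zero $\gamma$ of $f$. On either side of $\gamma$ in the lap, $|u|$ is positive and convex and tends to $0$ at $\gamma$. Hence $H(x)$ lies between $\gamma$ and $x$, and every orbit in the lap converges to $\gamma$. This is the classical argument, and it proves the theorem when $p$ has no zeros.

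From now on $p$ has a zero, so $S_2>0$ and $q>0$. We call a lap *free* if its closure contains no zero of $f$. By (2.1), the step from $x$ to $y=H(x)$ multiplies the metric $\sqrt q\,|dx|$ by

$$E(x,y)=(y-x)^2\sqrt{q(x)q(y)}.$$

**Lemma 2.1.** *(a) If $x$ and $y$ lie in different laps, then $E(x,y)\ge8/3$.*

*(b) Let $x\neq y$ lie in the same lap, and put $h=y-x$, $\alpha_x=-hA(x)$, $\alpha_y=hA(y)$. Then $\alpha_x+\alpha_y\ge0$ and*

$$E(x,y)\ge|\alpha_x\alpha_y|+\alpha_x+\alpha_y .$$

*The last inequality is strict if $p$ has two distinct zeros.*

*Proof.* Let $P=\sqrt{S_2(x)S_2(y)}$. Partial fractions and the Cauchy–Schwarz inequality give

$$\frac{S_1(x)-S_1(y)}{y-x}=2\kappa+\sum_j\frac1{(x-c_j)(y-c_j)},\qquad 2\kappa+\sum_j\frac1{|x-c_j||y-c_j|}\le P. \tag{2.2}$$

The same inequality gives $\sqrt{q(x)q(y)}\ge|A(x)A(y)|+P/2$.

In case (b), all terms of the first sum are positive, so $0\le\alpha_x+\alpha_y\le h^2P/2$. Equality on the right requires $(x-c_j)/(y-c_j)$ to be independent of $j$. This proves (b).

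In case (a), rescale so that $y-x=1$, and let $x+t$, $0<t<1$, be a zero of $p$. Since $E\ge P/2$, we may assume $P\le16/3$. The zero $x+t$ contributes $-T$ to the first sum in (2.2), where $T=1/(t(1-t))$ and $4\le T\le P$. The remaining terms have total modulus at most $P-T$. Therefore

$$S_1(y)-S_1(x)\ge2T-P\ge8-P.$$

From $S_2(x)\ge t^{-2}$ and $S_2(y)\ge(1-t)^{-2}$ we get

$$S_2(x)+S_2(y)\le P^2\big((1-t)^2+t^2\big)=P^2(1-2/T)\le\tfrac58P^2.$$

Consequently,

$$16E^2\ge4P^2+2P^2\left(\frac{S_1(x)^2}{S_2(x)}+\frac{S_1(y)^2}{S_2(y)}\right)\ge4P^2+\frac{2P^2(8-P)^2}{S_2(x)+S_2(y)}.$$

Thus $E^2\ge P^2/4+(8-P)^2/5\ge64/9$. □

Inside a free lap, $E$ can be smaller than one. We correct the metric by a weight, which has to vary by a factor smaller than $8/3$. For this we use the Liouville variable $\xi$, with $d\xi=\sqrt q\,dx$, and write $D=d/d\xi$. Put

$$j=\frac{q'}{4q},\qquad Z=1+\frac{j'-j^2}{q},\qquad \rho=\frac{\sqrt{24}}5 .$$

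On a free lap, define

$$b_0=D\log(q^{1/4}v)=\frac{A+j}{\sqrt q},\qquad b=D\log(q^{1/4}|u|)=\frac{m+j}{\sqrt q}.$$

Differentiation gives the Riccati equations

$$Db_0=Z-b_0^2,\qquad Db=Z-b^2. \tag{2.3}$$

**Lemma 2.2.** *We have $|b_0|\le2/\sqrt3$ and $Z\ge\max(b_0^2,\rho^2)$.*

*Proof.* Let $Q=S_1^2+2S_2$. Using $S_k'=-kS_{k+1}$, we obtain

$$b_0=-\frac{S_1^3+3S_1S_2+2S_3}{Q^{3/2}},\qquad Db_0=\frac{12\,(S_2^3-2S_1S_2S_3+S_1^2S_4+2S_2S_4-2S_3^2)}{Q^3}.$$

Put $s=S_1/S_2^{1/2}$ and $t=S_3/S_2^{3/2}$. Since $S_3^2\le S_2S_4\le S_2^3$, we have $|t|\le1$ and

$$b_0^2=\frac{(s^3+3s+2t)^2}{(s^2+2)^3},\qquad Z-b_0^2=Db_0\ge\frac{12(1-st)^2}{(s^2+2)^3}\ge0 .$$

The bound for $|b_0|$ follows by applying to $|s|$ the identity

$$4(s^2+2)^3-3(s^3+3s+2)^2=(s-1)^2(s^4+2s^3+9s^2+4s+20).$$

Next, $2(1-st)+s(s^3+3s+2t)=(s^2+1)(s^2+2)$. By the Cauchy–Schwarz inequality, the square of the left side is at most $(\tfrac13+s^2)(s^2+2)^3Z$. Hence

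$$Z\ge\frac{(s^2+1)^2}{(s^2+2)(s^2+\frac13)}\ge\frac{24}{25}.$$

The last inequality is equivalent to $(s^2-3)^2\ge0$. □

Let $I$ be a free lap. Replacing $f$ by $-f$ and $x$ by $-x$ if necessary, we normalize so that $f>0$ and $p>0$ on $I$. Then

$$W=b-b_0=\frac{p}{f\sqrt q}>0 .$$

In this normalization, define on $I$

$$\chi=\frac{\max(-Db,0)}{1+|b|},\qquad\varphi(x)=\exp\left(-\int_{\inf I}^x\chi\,d\xi\right).$$

On the laps that are not free, put $\varphi=1$. The corrected metric is $\omega\,|dx|$, where $\omega=\varphi\sqrt q$.

If $Db\le0$ at a point, then $b^2\ge\max(b_0^2,\rho^2)$ there. Together with $b>b_0$, this forces $b\ge\rho$. Using also $-Db\le b^2-\rho^2$ and $\rho<1$, we get

$$Db>0\ \text{ where }b<\rho,\qquad\chi\le b-\rho\ \text{ where }b\ge\rho. \tag{2.4}$$

In particular, the set $\{b<\rho\}$ is an initial interval of $I$, possibly empty.

**Lemma 2.3.** *On a free lap, $5/12<\varphi\le1$ and $\varphi\ge\exp(-\sup W)$.*

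*Proof.* Let $Y=b+b_0=W+2b_0$. By (2.3) and Lemma 2.2,

$$DW=-WY,\qquad DY=-WY+2Db_0\ge-WY .$$

Hence $\{Y>0\}$ is a terminal interval of $I$, on which $W$ strictly decreases. It contains all points where $\chi>0$, because $b>|b_0|$ at such points.

We claim that $W\le4/\sqrt3$. We have $-DW\ge W(W-4/\sqrt3)$, so a larger value would make $W$ blow up at a finite $\xi$-distance to the left. But the left end of $I$ is at infinite $\xi$-distance, since $q\ge\frac12(x-c_j)^{-2}$ for every $j$. This proves the claim.

Where $\chi>0$, we have

$$\frac{\chi}{-DW}=\frac{b^2-Z}{(1+b)(b^2-b_0^2)}\le\frac1{1+b}\le\frac1{1+\rho}. \tag{2.5}$$

This gives $\varphi\ge\exp(-\sup W)$.

If moreover $W\le2\rho$, then the left side of (2.5) is at most $1/(2\rho+W)$. For $b\ge\rho+W$ this follows from (2.5). For $b<\rho+W$ it follows from (2.4), from $-DW=W(2b-W)$, and from

$$W(2b-W)-(b-\rho)(2\rho+W)=(2\rho-W)(\rho+W-b)\ge0 .$$

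Taking $W$ as the variable of integration, we obtain

$$\int_I\chi\,d\xi\le\log2+\frac{4/\sqrt3-2\rho}{1+\rho}<0.87<\log\frac{12}5 .\qquad\square$$

**Lemma 2.4.** *Let $x$ lie in a free lap $I$, normalized as above. Suppose that $y=H(x)$ is finite and $p(y)\ne0$. Then*

$$\frac{\omega(y)H'(x)}{\omega(x)}=E(x,y)\,\frac{\varphi(y)}{\varphi(x)}\ge1. \tag{2.6}$$

*If $y\notin I$, this ratio is at least $10/9$. If $y\in I$, the inequality is strict when $y>x$, and also when $I$ is bounded.*

*Proof.* If $y\notin I$, Lemmas 2.1 and 2.3 give the lower bound $\frac83\cdot\frac5{12}=\frac{10}9$.

Let $y\in I$, and let $\ell$ be the tangent line to $u$ at $x$, so that $\ell(y)=0$. Between $x$ and $y$, put

$$L=q^{1/4}\ell,\qquad N=q^{-1/4}(m\ell-\ell').$$

Here $L>0$ except at $y$. The function $q^{1/4}uN=u'\ell-u\ell'$ vanishes at $x$ and has derivative $qu\ell>0$. Thus $N(t)$ has the sign of $t-x$, and

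$$DL=bL-N,\qquad DN=L-bN .$$

For a continuous, piecewise smooth function $k$, let $\Lambda=L^2+N^2-2kLN$. Since $N(x)=L(y)=0$, we have

$$\frac{\Lambda(x)}{\Lambda(y)}=\frac{L(x)^2}{N(y)^2}=E,\qquad D\Lambda=2(b-k)(L^2-N^2)-2(Dk)LN. \tag{2.7}$$

So we have to show that $\Lambda/\varphi$ is at least as large at $x$ as at $y$. Note that $D(\Lambda/\varphi)=(D\Lambda+\chi\Lambda)/\varphi$.

*The case $y<x$.* Take $k=b$. Since $N<0$, (2.7) gives

$$D\Lambda+\chi\Lambda=\begin{cases}2(Db)L|N|,&Db\ge0,\\ \chi\,(L-|N|)^2,&Db<0.\end{cases}$$

Both expressions are non-negative, which proves (2.6).

If $I$ is bounded, then at its left end $W\to0$ and $b_0$ has a negative limit. By (2.4), $Db>0$ near that end, so the analytic function $Db$ has only isolated zeros. As $L>|N|$ near $x$, the inequality is strict.

*The case $y>x$.* By Lemma 2.3, we may assume $E<12/5$. We first bound the $\xi$-length $\Delta$ of $[x,y]$. In Lemma 2.1(b) we now have $\alpha_x=1+hp(x)/f(x)>1$. That lemma therefore shows that each of $\alpha_x$, $|\alpha_y|$ and $\alpha_x+\alpha_y$ is at most $E$. Since $A$ is increasing,

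$$\Delta^2\le h\int_x^y(A^2+A')\,dt\le\max(\alpha_x^2,\alpha_y^2)+\alpha_x+\alpha_y\le E^2+E<9 .$$

Take $k=\min(b,\rho)$. By (2.4), there is $t_0\in[x,y]$ such that $b<\rho$ on $(x,t_0)$ and $b\ge\rho$ on $(t_0,y)$. On the latter interval, $\lambda=L/N\ge0$ satisfies

$$-D\lambda=1-2b\lambda+\lambda^2\le(\lambda-\rho)^2+\tfrac1{25},\qquad\lambda(y)=0 .$$

Moving left from $y$, the function $\lambda$ needs a $\xi$-distance of at least $5\arctan(5\rho)>3$ to reach $\rho$. Hence $\lambda<\rho$ on $(t_0,y)$. Since $\lambda\to\infty$ at $x$, it follows that $t_0>x$.

On $(t_0,y)$ we now have $0<\Lambda=N^2(1+\lambda^2-2\rho\lambda)\le N^2-L^2$. From (2.7) and (2.4),

$$D\Lambda\le-2(b-\rho)\Lambda\le-\chi\Lambda .$$

On $(x,t_0)$ we have $\chi=0$ and $D\Lambda=-2(Db)LN<0$. Thus $\Lambda/\varphi$ is strictly larger at $x$ than at $y$. □

*Proof of Theorem 2.1.* (i) The zeros of $p$ and the laps that are not free were treated after (2.1). Any other cycle lies in free laps and has period at least two. Its multiplier is the product of the ratios (2.6). The cycle either changes laps, or stays in one lap and makes a step to the right. In both cases, Lemma 2.4 shows that the product exceeds one.

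For (ii) and (iii) we use the following theorem of Mañé ([13, Theorem A], combined with [15, Theorem III.2.6]). *Let $\Gamma$ be a compact, forward invariant, proper subset of the circle for a $C^2$ circle map. If $\Gamma$ contains no critical point of the map and all its periodic points are repelling, then $\Gamma$ is hyperbolic and has Lebesgue measure zero.*

(ii) Only countably many orbits meet a pole of $H$. The set $\mathcal B$ of points whose orbits converge to a zero is open. Hence the set $\Gamma_K$ of points outside $\mathcal B$ whose orbits are defined and stay in $[-K,K]$ is compact and forward invariant. By (2.1) and the remarks following it, $H'>0$ on $\Gamma_K$. Extend $H$ from a neighbourhood of $\Gamma_K$ to a smooth map of the circle $\mathbf R\cup\{\infty\}$. By (i) and Mañé's theorem, $\Gamma_K$ has measure zero for every $K$.

(iii) If $f$ has degree $d\ge2$, then $H$ is itself a smooth map of this circle. The point $\infty$ is fixed, with multiplier $(d+1)/(d-1)$. The real poles of $H$ are simple, because $m'=q>0$ at the zeros of $m$. Mañé's theorem therefore applies to the whole complement of $\mathcal B$ in the circle. □

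The next section applies the theorem to test functions and excludes the unbounded alternative in (ii) for a class of transcendental equations.

## 3. Examples and robustness

### 3.1. Test functions and the role of the hypotheses

Theorem 2.1(iii) applies to every equation $P(x)=c$ that has a real solution, where $P$ is a non-constant real polynomial with only real zeros. It also applies to the test functions $x^3+4x^2-10$ and $x^3+3x^2-10$ of [10], each of which has two non-real zeros. The starting points $0$ and $-2$, at which HM fails in [10, Table 3.3], are repelling fixed points and belong to the exceptional null set.

The following examples show the limits of the theorem.

* *It is false for Newton's method.* The polynomial $x^3-2x+2$ has real critical points, and its Newton map has the well-known superattracting cycle $0\mapsto1\mapsto0$.
* *The reality of the critical points cannot be dropped.* For the odd polynomial $f=5x^7-21x^5+35x^3-51x$ we have $f(1)=-32$, $f'(1)=-16$ and $f''(1)=f'''(1)=0$. Hence $H(\pm1)=\mp1$ and $H'(\pm1)=0$.
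* *The unbounded alternative in (ii) occurs.* For $f=xe^{-x}$ we have $m<0$ on $(1,\infty)$, so all orbits in this interval increase to infinity.

### 3.2. Robustness with respect to distant initializations

Fix a tolerance $\delta>0$. Let $T(x_0)$ be the first $n$ for which the iterate $x_n$ of HM is within $\delta$ of a real zero of $f$.

**Theorem 3.1.** *Let $f(x)=ax+g(x)$, where $a\ne0$ is real and $g$ is a non-constant real trigonometric polynomial. Suppose that $f'$ has only real zeros. Then* (1.1) *converges to a zero of $f$ for almost every $x_0\in\mathbf R$. If $x_0$ is uniformly distributed in $[R,2R]$, then*

$$\lim_{R\to\infty}\mathbf P\,(T>R^s)=\frac1s\qquad\text{for every }s>1. \tag{3.1}$$

The theorem covers the functions $\cos^2x-x/5$ and $\sin x-x/100$ of [10]. It also covers $\cos x-x$, and the Kepler-type functions $x-e\sin x-M$ with $e\ge1$.

The convergence statement is again false for Newton's method. Take $f=x-2\sin x$, and let $X$ be a positive multiple of $2\pi$. The Newton map sends $X+t$ to $2X+t'$, where

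$$t'=\frac{2\,[X(1-\cos t)+t\cos t-\sin t]}{2\cos t-1}.$$

If $X|t|\le1/4$, then $|t'|\le2Xt^2$, and so $2X|t'|\le1/4$. Thus a whole interval about $2\pi$ escapes to infinity.

The proof compares $H$ with its limit at infinity,

$$G(x)=x-\frac1{A(x)}=x+\frac{2p(x)}{p'(x)},$$

which is an inner function of the upper half-plane. The use of Cauchy laws for such maps goes back to Letac [11] and Aaronson [1]. The first-entrance argument is modelled on the one for planar random walks [7], and the comparison follows the idea of Kakutani's criterion [9].

*Proof.* We may assume that $g$ has period $2\pi$ and degree $d$. Then $p$ is a constant multiple of $\prod_{j=1}^{2d}\sin\frac{x-c_j}2$, so $p\in\mathcal{LP}$. All laps are bounded. All but finitely many are free, and at least one is not.

Below, $C$ and $\theta\in(0,1)$ denote constants depending only on $f$, and $\asymp$ means equality up to a factor between $C^{-1}$ and $C$. We ignore the countably many orbits that meet a pole or a zero of $p$.

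*Step 1: the branches.* Let $I=(c,c')$ be a free lap and put $\varepsilon=1/f(c)$. On $I$,

$$m=A+\frac{\varepsilon p}{1+\varepsilon\int_c^xp}.$$

Setting $\varepsilon=0$ turns $H$ into $G$. The function $|u|$ is strictly convex and tends to infinity at both ends of $I$. So $H$ has exactly one pole in $I$. It divides $I$ into two intervals, called *branches*, which $H$ maps increasingly onto $(c,\infty)$ and $(-\infty,c')$. The same holds for $G$ on every lap, with $v$ in place of $u$.

For a branch $J\subset I$, let $h_J$ be the inverse of $H|_J$. Let $g_J$ be the corresponding inverse of $G$, which is defined on the same half-line. Put $w(J)=1/(1+|c|)$.

As a map from $\overline I$ into the circle $\mathbf R\cup\{\infty\}$, $H$ is analytic, has non-vanishing derivative and fixes $c$ and $c'$. It depends analytically on $\varepsilon$ near $0$. There are finitely many laps modulo $2\pi$, and $|\varepsilon|\le Cw(J)$. By compactness,

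$$h_J'(y)\asymp\frac1{1+(y-c)^2},\qquad|(\log h_J')'|\le C, \tag{3.2}$$

the same estimates hold for $g_J$, and

$$|h_J-g_J|+|\log h_J'-\log g_J'|\le Cw(J). \tag{3.3}$$

Moreover, $G'=1+S_2/(2A^2)>1$ in the laps, and $G'=1+2/k$ at a $k$-fold zero of $p$. By periodicity and (3.3), we may choose $\theta$ so that $g_J'\le\theta$ for all branches and $h_J'\le\theta$ for all sufficiently distant ones.

*Step 2: bounded distortion.* Let $\hat\omega=\min(\omega,M)$, where $M$ is a large constant. This function lies between two positive constants. We claim that $H$ expands $\hat\omega\,|dx|$ on the free laps by a factor bounded away from one.

By Step 1, $H'\ge C^{-1}$ on the free laps, and $H'\ge1+1/(2d)$ within some fixed distance of their ends. At the remaining points $\omega$ is bounded, so we can choose $M$ with $MH'\ge2\omega$ there. This proves the claim when $y=H(x)$ satisfies $\omega(y)\ge M$.

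If $\omega(y)<M$, the expansion factor is at least the ratio (2.6). This is at least $10/9$ unless $y$ lies in the lap of $x$. In that case $q(y)\le(12M/5)^2$, so $y$ belongs to a compact subset of the lap. For each branch, the ratio is a continuous function of $y$ on this set, and it exceeds one by Lemma 2.4.

As $\varepsilon\to0$, we have $\sup W\to0$, so $\varphi\to1$ uniformly by Lemma 2.3. By (3.3), the ratio then tends uniformly to $E(g_J(y),y)$. A step of $G$ has $\alpha_x=1$, so this limit exceeds one by Lemma 2.1(b). The claim follows.

Let $J_0,\dots,J_n$ be branches with $J_{k+1}\subset H(J_k)$. By the claim, $(h_{J_k}\circ\dots\circ h_{J_n})'\le C\theta^{n-k}$. By (3.2) and the chain rule, the map $\Phi=h_{J_0}\circ\dots\circ h_{J_n}$ therefore satisfies $|(\log\Phi')'|\le C$.

Now let $x_0$ be uniform on $J_0$, and condition on $x_k\in J_k$ for $k\le n$. Let $(c,c')$ be the lap of $J_n$. We obtain the following facts, which hold for $G$ as well.

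* **(D1)** The point $x_{n+1}$ has density proportional to $\Phi'$ on the half-line $H(J_n)$. The densities of $x_{n+1}$ on $H(J_n)$ and of $x_n$ on $J_n$ have $C$-Lipschitz logarithms.
* **(D2)** The density of $x_{n+1}$ on $H(J_n)$ is $\asymp1/(1+(y-c)^2)$.
* **(D3)** The density of $x_{n+2}$ is at least $C^{-1}/(1+(y-c)^2)$ on all of $\mathbf R$.

For (D3), note that $H(J_n)$ contains the lap $(c,c')$, and the images of the two branches of this lap cover $\mathbf R$.

*Step 3: recurrence of $G$.* Fix a lap $I_0$. For large $K$, let $B\supset I_0$ be the smallest interval that contains $[-K,K]$ and whose ends are zeros of $p$. Let $\tau$ be the first time at which the orbit lies in $B$. In this step and the next, $x_n$ is an orbit of $G$ and $J_n$ is the branch containing $x_n$.

For $\operatorname{Im}z>0$, the function $p'/p=\frac12\sum_{j=1}^{2d}\cot\frac{z-c_j}2$ has negative imaginary part. Hence $\operatorname{Im}G(z)>\operatorname{Im}z$. Also, $G(z)-z$ is periodic and equals $2i/d+O(e^{-\operatorname{Im}z})$ as $\operatorname{Im}z\to\infty$. It follows that

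$$G^n(z)=z+2in/d+O(1), \tag{3.4}$$

uniformly in $n$ and in $z$, as long as $\operatorname{Im}z$ is bounded away from zero.

Let $\Pi_z$ be the Cauchy law with density $\operatorname{Im}z/(\pi|x-z|^2)$. The map $G$ sends $\Pi_z$ to $\Pi_{G(z)}$. Indeed, if $\psi$ is the harmonic extension of a continuous function on $\mathbf R\cup\{\infty\}$, then $\psi\circ G$ is bounded and harmonic, so it is the Poisson integral of its boundary values.

Let $x_0$ be uniform on a branch. By (D2), (D3) and (3.4), every lap $I'$ at distance $r$ from $J_n$ satisfies

$$\mathbf P(x_{n+k}\in I'\mid J_0,\dots,J_n)\asymp\frac{k}{k^2+r^2},\qquad k\ge2. \tag{3.5}$$

Suppose that $x_n$ lies in the lap $I$, and put $r=2+\lceil\operatorname{dist}(I,I_0)\rceil$. By (3.5), the expected number of visits to $I_0$ in the next $r^2$ steps is at least $C^{-1}\log r$. Given that a visit occurs, the expected number is at most $C\log r$. So $I_0$ is visited in these steps with probability at least $C^{-1}$, whatever the past. Therefore $\tau<\infty$ almost surely.

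Group the visits to $I$ into disjoint blocks of $r^2$ steps, each beginning with a visit. Each block contains at most $C\log r$ visits on average, and it reaches $I_0$ with probability at least $C^{-1}$. Hence the expected number of visits to $I$ before $\tau$ is at most $C\log r$. Summing over the laps outside $B$, we get

$$\mathbf E\sum_{n<\tau}w(J_n)^{3/2}\le CK^{-1/2}\log K. \tag{3.6}$$

*Step 4: the entrance time for $G$.* Keep $K$ fixed. For a finite signed measure $\nu$, put

$$V(\nu,N)=\sum_{n\le N}\nu(G^{-n}B),\qquad\sigma=\frac{d\,|B|}{2\pi}.$$

For fixed $z$, (3.4) gives

$$V(\Pi_z,N)=\sigma\log N+O(1),\qquad V(\Pi_{Rz},N)=\sigma\log(N/R)+O(1)\quad(N\ge R\ge1).$$

The functions $d\Pi_z/d\Pi_i$ span a dense subspace of $C(\mathbf R\cup\{\infty\})$, because a measure that annihilates them has zero Poisson integral. Let $\nu$ be a probability with a bounded, piecewise continuous, compactly supported density. Then $\nu$ lies between two finite real combinations of Cauchy laws whose total masses are arbitrarily close to one. Since $V$ is linear and monotone in $\nu$,

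$$V(\nu,N)=(\sigma+o(1))\log N. \tag{3.7}$$

By the Arzelà–Ascoli theorem, (3.7) holds uniformly for the densities on branches in $B$ that have $C$-Lipschitz logarithms.

Let $\nu_R$ be the uniform law on the union of the laps contained in $[R,2R]$. It differs from the uniform law on $[R,2R]$ by $O(1/R)$ in total variation. The same approximation, dilated by $R$, gives

$$V(\nu_R,N)=(\sigma+o(1))\log(N/R)\qquad\text{as }R\to\infty,\ N/R\to\infty .$$

Start from $\nu_R$ and condition on the itinerary up to time $\tau$. By (D1) and (3.7),

$$V(\nu_R,N)\le\mathbf P(\tau\le N)(\sigma+o(1))\log N,\qquad V(\nu_R,2N)\ge\mathbf P(\tau\le N)(\sigma-o(1))\log N .$$

Taking $N=\lfloor R^s\rfloor$, we conclude that

$$\mathbf P(\tau\le R^s)\to1-1/s\qquad(s>1). \tag{3.8}$$

*Step 5: comparison of $H$ and $G$.* Take $K$ so large that $B$ contains the $\delta$-neighbourhood of the real zeros, and that all laps outside $B$ are free and have $h_J'\le\theta$. Identify corresponding branches of $H$ and $G$. Start each map from the uniform law on its version of a branch $J_0$ outside $B$. Record the stopped itinerary $(J_0,\dots,J_{\tau-1},*,*,\dots)$. We claim that its laws under $H$ and under $G$ differ by at most $CK^{-1/5}$ in total variation.

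Fix an itinerary $J_0,\dots,J_n$ outside $B$ and write $w_k=w(J_k)$. For $y\in H(J_n)$, put

$$y_{n+1}=\tilde y_{n+1}=y,\qquad y_k=h_{J_k}(y_{k+1}),\qquad\tilde y_k=g_{J_k}(\tilde y_{k+1}).$$

By (D1), the logarithm of the ratio of the two conditional densities of $x_{n+1}$ equals, up to an additive constant,

$$\sum_{k=0}^nt_k(y),\qquad t_k=\log h_{J_k}'(y_{k+1})-\log g_{J_k}'(\tilde y_{k+1}).$$

From (3.2) and (3.3), $|t_k|\le C\sum_{i=k}^nw_i$. For $k<n$, the points $y_{k+1}$ and $\tilde y_{k+1}$ range over intervals of length at most $C\theta^{n-k}$. So the oscillation of $t_k$ is at most $C\theta^{n-k}$, and this also holds for $k=n$. Taking a weighted geometric mean of the two bounds, we obtain

$$\operatorname{osc}\sum_kt_k\le C\sum_{k=0}^n\theta^{(n-k)/4}\sum_{i=k}^nw_i^{3/4}\le C\eta_n,\qquad\eta_n=\sum_{i=0}^n\theta^{(n-i)/4}w_i^{3/4}.$$

The ends of the two versions of a branch $J$ differ by at most $Cw(J)$, and their lengths are $\asymp1$. Hence the conditional probabilities $\pi_H(J)$ and $\pi_G(J)$ of the next symbol satisfy

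$$\left|\log\frac{\pi_H(J)}{\pi_G(J)}\right|\le C\,(\eta_n+w(J)),$$

where $w(*)=0$. Call this logarithm $l(J)$; it is uniformly bounded. The relative entropy of the transition is

$$\sum_J\pi_G\log\frac{\pi_G}{\pi_H}=\sum_J\pi_G\,(e^{l}-1-l)\le C\eta_n^2+C\sum_J\pi_G(J)\,w(J)^2 .$$

By the Cauchy–Schwarz inequality, $\sum_{n<\tau}\eta_n^2\le C\sum_{n<\tau}w_n^{3/2}$. The chain rule for relative entropy and (3.6) now bound the relative entropy of every initial segment of the stopped itinerary by $CK^{-1/2}\log K$. Pinsker's inequality proves the claim.

*Step 6: conclusion.* Fix $K$ so large that the bound in Step 5 is at most $1/2$. By Step 3, an orbit of $H$ started uniformly on any branch outside $B$ enters $B$ with probability at least $1/2$. By (D1), after any finite itinerary in the free laps, the conditional probability of reaching $B$ is at least $C^{-1}$.

By (D3), an orbit in a free lap in $B$ reaches a lap that is not free within two steps, with conditional probability bounded below. It then converges to a zero. Thus the conditional probability of convergence is bounded below after every finite itinerary. By Lévy's zero–one law, almost every orbit converges to a zero.

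To prove (3.1), start from $\nu_R$. By (3.3), the laws of $J_0$ for $H$ and for $G$ differ by $O(1/R)$. So Step 5 shows that (3.8) holds for $H$ up to an error of at most $CK^{-1/5}$.

We have $T\ge\tau$. Given $\tau<\infty$, the density of $x_\tau$ on $B$ is bounded independently of $R$, by (D1). Since $T$ is finite almost everywhere on $B$, it follows that $\mathbf P(\tau<\infty,\ T-\tau>n)\to0$ as $n\to\infty$, uniformly in $R$. Hence, for $1<s'<s$,

$$\mathbf P(\tau\le R^{s'})-o(1)\le\mathbf P(T\le R^s)\le\mathbf P(\tau\le R^s).$$

Letting $R\to\infty$, then $s'\to s$, and finally $K\to\infty$, we obtain (3.1). □

### 3.3. Halley's method and the derivative-free family

One step of the family in [10] can be written as

$$z=x_0-\beta f(x_0),\qquad F=\frac{f(x_0)-f(z)}{x_0-z},\qquad y=x_0-\frac{f(x_0)}F,$$

$$x_1=y-\frac{f(y)}F\,\big(1+t_1+\alpha_1t_1^2+t_2+\alpha_2t_2^2\big),\qquad t_1=\frac{f(y)}{f(x_0)},\quad t_2=\frac{f(y)}{f(z)} .$$

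Let $f=ax+g$ be as in Theorem 3.1, and fix the parameters with $\beta\ne0$ and $a\beta\ne1$. As $|x_0|\to\infty$, we have $F=a+O(1/|x_0|)$. Hence $y$ and $f(y)$ stay bounded, and $t_1,t_2=O(1/|x_0|)$. Therefore

$$x_1=-g(y)/a+O(1/|x_0|).$$

A single derivative-free step thus lands within $o(1)$ of the interval $|x|\le\max|g|/|a|$, which contains all the real zeros. We make no claim about the later steps of that family.

By Theorem 3.1, HM reaches a neighbourhood of this interval from almost every starting point, but the median number of steps from $[R,2R]$ is $R^{2+o(1)}$. An almost-everywhere theorem does not decide the particular starting points $\pm10000$ of [10, Table 3.4]. It does show that, for typical distant starting points, the failure of HM on this equation is extremely slow convergence rather than divergence.

## References

1. J. Aaronson, *Ergodic theory for inner functions of the upper half plane*, Ann. Inst. H. Poincaré Sect. B, **14** (1978), pp. 233–253.

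2. B. Barna, *Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen, I–III*, Publ. Math. Debrecen, **3** (1953), pp. 109–118; **4** (1956), pp. 384–397; **8** (1961), pp. 193–207.

3. G. H. Brown, Jr., *On Halley's variation of Newton's method*, Amer. Math. Monthly, **84** (1977), pp. 726–728.

4. X. Buff and C. Henriksen, *On König's root-finding algorithms*, Nonlinearity, **16** (2003), pp. 989–1015.

5. M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.

6. M. Davies and B. Dawson, *On the global convergence of Halley's iteration formula*, Numer. Math., **24** (1975), pp. 133–135.

7. P. Erdős and S. J. Taylor, *Some problems concerning the structure of random walk paths*, Acta Math. Acad. Sci. Hungar., **11** (1960), pp. 137–162.

8. M. Hurley and C. Martin, *Newton's algorithm and chaotic dynamical systems*, SIAM J. Math. Anal., **15** (1984), pp. 238–252.

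9. S. Kakutani, *On equivalence of infinite product measures*, Ann. of Math., **49** (1948), pp. 214–224.

10. S. K. Khattri and R. P. Agarwal, *Derivative-free optimal iterative methods*, Comput. Methods Appl. Math., **10** (2010), no. 4, pp. 368–375.

11. G. Letac, *Which functions preserve Cauchy laws?*, Proc. Amer. Math. Soc., **67** (1977), pp. 277–286.

12. G. Liu, S. Pal, and S. Ponnusamy, *On the dynamics of Halley's method*, arXiv:2508.00631, 2025.

13. R. Mañé, *Hyperbolicity, sinks and measure in one dimensional dynamics*, Comm. Math. Phys., **100** (1985), pp. 495–524; erratum, **112** (1987), pp. 721–724.

14. A. Melman, *Geometry and convergence of Euler's and Halley's methods*, SIAM Rev., **39** (1997), pp. 728–735.

15. W. de Melo and S. van Strien, *One-Dimensional Dynamics*, Springer, Berlin, 1993.

16. D. G. Saari and J. B. Urenko, *Newton's method, circle maps, and chaotic motion*, Amer. Math. Monthly, **91** (1984), pp. 3–17.

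17. J. Segura, *The Schwarzian-Newton method for solving nonlinear equations, with applications*, Math. Comp., **86** (2017), pp. 865–879; theorem numbering as in arXiv:1505.01983.
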